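# The Machiavellian frontier in random marriage markets without outside options

Claude

*Autonomous unpublished manuscript*

## Abstract

Roth (1982) proves that stability rules out strategy-proofness, and Chen et al. (2024) prove that it also rules out the weaker axiom of boost-invariance. Neither theorem says how often the failures occur. We answer this question, up to logarithmic factors, for $n$ men and $n$ women with independent, uniformly random preferences who must submit complete lists. For all large $n$ and **every** stable mechanism, the expected number of agents who can gain by misreporting at the realized profile is at least $\sqrt n/(\log n)^{O(1)}$. So is the expected number of agents for whom boost-invariance fails. For lotteries over stable matchings, the same bound holds for the total expected gain from manipulation. Deferred acceptance meets these bounds up to logarithmic factors, so the least manipulability compatible with stability in this model is $n^{1/2+o(1)}$.

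## 1 Introduction

In the marriage market of Gale and Shapley (1962), a matching is stable if no man and woman prefer each other to their partners. Roth (1982) shows that every stable mechanism can be manipulated by some agent at some preference profile. Chen et al. (2024) ask how much of strategy-proofness can be given up before this impossibility disappears, and call the boundary the *Machiavellian frontier*. They show that the impossibility survives under *boost-invariance*. This axiom requires that an agent keep her partner when she weakly raises him in her list, leaves the entries above his new position in place, and reorders the rest.

These theorems leave open the possibility that a well-chosen stable mechanism fails only on a negligible set of profiles. We therefore measure the frontier by frequency: how few agents, on average, can a stable mechanism leave with a reason to lie?

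We study $n$ men and $n$ women with independent, uniformly random preferences. If agents may declare partners unacceptable, the answer follows from known results. Anyone who does not receive her best stable partner can profitably truncate her list (Roth and Sotomayor, 1990), and almost everyone has several stable partners (Knuth, Motwani and Pittel, 1990). Hence at least $(1-o(1))n$ agents can manipulate.

This argument breaks down when lists must be complete. Roth's theorem still holds with three or more agents on each side (Sirguiado and Torres-Martínez, 2024). But an agent can no longer threaten to stay single, and a mechanism can answer a misreport by moving to a distant stable matching.

Our main result (Theorem 1) is that, with complete lists and large $n$, every stable mechanism can be manipulated by at least $n^{1/2-o(1)}$ agents in expectation. It also violates boost-invariance for that many agents. We assume no anonymity, monotonicity or non-bossiness, and the bound on gains extends to random mechanisms. Proposition 2 checks that deferred acceptance attains the exponent $1/2$. Thus in this model no stable selection, whether median, egalitarian or randomized, improves on deferred acceptance by more than a polylogarithmic factor.

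The closest earlier work concerns deferred acceptance alone. Teo, Sethuraman and Tan (2001) find a woman's optimal complete-list manipulation and observe in simulations that it rarely helps. Vaish and Garg (2017) and Hosseini, Umar and Vaish (2021) develop the structure of such manipulations. Immorlica and Mahdian (2005), Kojima and Pathak (2009) and Ashlagi, Kanoria and Leshno (2017) bound manipulability from above in markets with small cores, and Kupfer (2026) studies truncation in the balanced market. We know of no earlier lower bound for the complete-list random market that grows with $n$ and applies to all stable mechanisms.

Our question is modeled on the quantitative Gibbard–Satterthwaite theorems of Friedgut, Kalai, Keller and Nisan (2011) and Isaksson, Kindler and Mossel (2012). From them we take the idea of finding manipulations by resampling reports. Our other tools are the rotations of Irving and Leather (1986) and the integral method of Knuth (1976) and Pittel (1989, 1992). The new ingredients are an inequality involving two agents and four profiles, and a proof that it can be applied many times at every stable matching of a typical market.

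Section 2 sets up the model, Section 3 proves the results, and Section 4 concludes.

## 2 Model

There are $n$ men and $n$ women. Each agent $i$ has a strict preference $\succ_i$ over the opposite side, and every report must also rank the whole opposite side. A **matching** $\mu$ divides the agents into $n$ **couples**, and $\mu_i$ is the partner of $i$. Agent $j$ **admires** $i$ at $\mu$ if $i\succ_j\mu_j$. The matching is **stable** if no two agents admire each other. The man-optimal and woman-optimal stable matchings are $\mu^M$ and $\mu^W$.

A **stable mechanism** $\varphi$ assigns to each profile a lottery over its stable matchings. It is **deterministic** if all these lotteries are degenerate. Man-proposing deferred acceptance, $\varphi^M$, always selects $\mu^M$. Throughout, the true profile $\succ$ is uniformly random and logarithms are natural.

**Definition 1 (manipulability).** The **gain** of $i$ at $\succ$ is
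$$\gamma_i(\succ)=\max_{P_i,\,A}\Big(\Pr[\varphi_i(P_i,\succ_{-i})\in A]-\Pr[\varphi_i(\succ)\in A]\Big).$$
Here $P_i$ ranges over reports, $A$ ranges over initial segments of $\succ_i$, and the probabilities refer to the mechanism's lottery. Put $G(\varphi)=\mathbb E\sum_i\gamma_i(\succ)$.

Equivalently, $\gamma_i$ is the supremum of the expected gain from misreporting over utility functions that represent $\succ_i$ and take values in $[0,1]$. For deterministic $\varphi$, $G(\varphi)$ is the expected number of agents with a profitable misreport.

**Definition 2 (failures of boost-invariance).** Let $\varphi$ be deterministic. As in Chen et al. (2024), a report $P_i$ is a **$(\varphi,\succ)$-boost misrepresentation** if everyone whom $P_i$ ranks above $\varphi_i(\succ)$ has the same rank in $P_i$ as in $\succ_i$. Let $B(\varphi)$ be the expected number of agents who have such a report with $\varphi_i(P_i,\succ_{-i})\ne\varphi_i(\succ)$.

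Strategy-proofness means $G(\varphi)=0$, and boost-invariance means $B(\varphi)=0$.

### 2.1 Pointers and Rotations

Let $\mu$ be stable. For a couple $u$, let $f_\mu(u)$ be the couple containing the favorite admirer of the man in $u$. We call this his **pointer**. If he has no admirer, $u$ is a **dead end** of $f_\mu$. Define $g_\mu$ in the same way for the women.

A **path** is a sequence of distinct couples, each pointing to the next. Its length is the number of couples. The **trajectory** of a couple is obtained by following pointers from it. The **basin** of a path is the set of couples whose trajectories meet the path.

A cycle of $f_\mu$ is a **rotation**. **Eliminating** it gives each of its men his favorite admirer. Write $\lambda\le\nu$ if every man weakly prefers the stable matching $\lambda$ to the stable matching $\nu$. Then every woman weakly prefers $\nu$. Let $d(\lambda,\nu)$ be the number of men whose partners differ. We use the following facts (Irving and Leather, 1986; Gusfield and Irving, 1989, Chapters 2–3).

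- **(F1)** The rotations of a profile are partially ordered, and there is an order isomorphism $\mu\mapsto D(\mu)$ from the stable matchings onto the down-sets of rotations. Eliminating the rotations in $D(\mu)$ from $\mu^M$, in any order compatible with the partial order, gives $\mu$.
- **(F2)** The cycles of $f_\mu$ are the minimal rotations outside $D(\mu)$. The cycles of $g_\mu$ are the reversals of the maximal rotations in $D(\mu)$. In particular, $f_\mu$ is acyclic exactly when $\mu=\mu^W$, and $g_\mu$ is acyclic exactly when $\mu=\mu^M$.
- **(F3)** The rotations that move a given agent form a chain. Along this chain a man's partners get worse and a woman's get better.

The rotations **between** $\lambda\le\nu$ are those in $D(\nu)\setminus D(\lambda)$. Every statement below has a mirror image, obtained by exchanging the sexes and reversing the order.

**Example** (the market in Chen et al., 2024, proof of Theorem 1). Take the lists

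| $m_1$ | $m_2$ | $m_3$ | $w_1$ | $w_2$ | $w_3$ |
|---|---|---|---|---|---|
| $w_2w_3w_1$ | $w_1w_2w_3$ | $w_1w_3w_2$ | $m_1m_2m_3$ | $m_2m_3m_1$ | $m_2m_1m_3$ |

At the stable matching $\{m_1w_3,\,m_2w_1,\,m_3w_2\}$, the men's pointers run from $m_1$ to $m_2$ to the dead end $m_3$. So $m_2$ gets $w_1$ in every stable matching. If he exchanges his last two entries, he points to $m_1$ instead. This creates a rotation that costs him $w_1$.

### 2.2 Reshuffling Below a Cutoff

Put $L=(\log n)^2$. Generate $\succ$ from independent **costs** $c_i(j)$, uniform on $[0,1]$, with lower costs preferred. Give each agent an independent **cutoff** $t_i$ with density $1/(3t\log n)$ on $[n^{-3},1]$. The **head** of $i$ is $\{j:c_i(j)\le t_i\}$, and the other potential partners form the **tail**. An agent is **satisfied** if his or her partner is in the head.

Obtain $c_i'$ from $c_i$ by redrawing each tail cost independently and uniformly from $(t_i,1)$, and let $\succ_i'$ be the resulting preference. Exchanging $c_i$ and $c'_i$ preserves both the head and the joint distribution of all the variables. Let $\succ^i$ be the profile in which $\succ'_i$ replaces $\succ_i$, and let $\succ^{mw}$ be the profile with this replacement made for both $m$ and $w$.

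If $i$ is satisfied at $\mu$, switching between $\succ_i$ and $\succ'_i$ does not change whom $i$ admires. It therefore does not affect the stability of $\mu$, and it changes no pointer except that of $i$. Write $f'_\mu(u)$ for the pointer that the man in $u$ has under his reshuffled preference. An agent is **marginal** at $\mu$ if he or she is satisfied, has admirers, and has all of them in the tail.

**Definition 3 (secure agents and linked pairs).** Agent $i$ is **secure** if $i$ is satisfied at every stable matching of $\succ^i$. A profile **ties** $m$ and $w$ if it has a rotation of length at most $L\sqrt n$ that moves $m$ from his head to his tail and $w$ from her tail to her head. The pair $(m,w)$ is **linked** if both $\succ^m$ and $\succ^w$ tie them.

These notions do not depend on the mechanism.

## 3 The Main Result

Our starting point is the following theorem.

**Theorem 0** (Roth, 1982; Chen et al., 2024). *When agents may report outside options, no deterministic stable mechanism is strategy-proof in all markets, and none is boost-invariant in all markets.*

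To count failures, fix a stable mechanism $\varphi$. For a profile $P$, let $s_i(P)$ be the probability that the lottery $\varphi(P)$ satisfies $i$. Put
$$\delta_i=\max\{s_i(\succ^i)-s_i(\succ),\,0\},\qquad \Delta=\mathbb E\sum_i\delta_i .$$
At the matching drawn from $\varphi(\succ)$, let $U_1$ count the unsatisfied secure agents, and let $U_2$ count the linked pairs with both members unsatisfied.

**Proposition 1.** *We have $\Delta\le G(\varphi)$, and $\Delta\le B(\varphi)$ if $\varphi$ is deterministic. Moreover,*
$$\mathbb E\,U_1\le\Delta,\qquad \mathbb E\,U_2\le 2L\sqrt n\,\Delta .$$

*Proof.* The head is an initial segment of $\succ_i$, so $\delta_i\le\gamma_i(\succ)$. If $\varphi$ is deterministic, exchanging $c_i$ and $c'_i$ gives $\mathbb E\delta_i=\Pr[s_i(\succ)=1,\ s_i(\succ^i)=0]$. On this event $\succ'_i$ is a boost misrepresentation that changes $i$'s partner. This proves the first sentence. A secure agent has $1-s_i(\succ)=\delta_i$, which gives the bound on $\mathbb E U_1$.

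Let $(m,w)$ be linked. By (F3), every stable matching of $\succ^m$ satisfies exactly one of $m$ and $w$, and the same holds for $\succ^w$. A stable matching of $\succ$ or $\succ^{mw}$ that satisfied both would also be stable for $\succ^m$, so there is none. Hence
$$s_m(\succ^m)+s_w(\succ^m)=s_m(\succ^w)+s_w(\succ^w)=1\ \ge\ s_m(\succ^{mw})+s_w(\succ^{mw}).$$
The probability that $\varphi(\succ)$ satisfies neither agent is therefore
$$
\begin{aligned}
1-s_m(\succ)-s_w(\succ)\ \le\ &[s_m(\succ^m)-s_m(\succ)]+[s_w(\succ^w)-s_w(\succ)]\\
+\ &[s_m(\succ^w)-s_m(\succ^{mw})]+[s_w(\succ^m)-s_w(\succ^{mw})].
\end{aligned}
$$
Exchange $c_m$ with $c'_m$ and $c_w$ with $c'_w$. This interchanges $\succ$ with $\succ^{mw}$ and $\succ^m$ with $\succ^w$. It preserves the event that $(m,w)$ is linked, and it turns the last two brackets into the first two. Thus
$$\mathbb E\,U_2\le2\,\mathbb E\sum_{(m,w)\text{ linked}}(\delta_m+\delta_w).$$
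By (F3), at most one rotation of $\succ^i$ moves $i$ between head and tail. So each agent belongs to at most $L\sqrt n$ linked pairs. ∎

### 3.1 Impossibility Theorem for Random Markets

**Theorem 1.** *Consider $n$ men and $n$ women with independent, uniformly random preferences and no outside options. For all sufficiently large $n$, every stable mechanism $\varphi$, deterministic or random, satisfies*
$$G(\varphi)\ge\frac{\sqrt n}{(\log n)^{200}}.$$
*If $\varphi$ is deterministic, then $B(\varphi)$ satisfies the same bound.*

*Proof.* Put
$$h=\lfloor\sqrt n/L^{12}\rfloor,\qquad q=\lceil\sqrt n/L^{47}\rceil .$$

**Claim.** *With probability $1-o(1)$, every stable matching of $\succ$ leaves unsatisfied either $q$ secure agents or both members of $q^2$ linked pairs.*

The Claim and Proposition 1 give
$$1-o(1)\le\frac{\mathbb E U_1}{q}+\frac{\mathbb E U_2}{q^2}\le\frac{3L\sqrt n}{q^2}\,\Delta .$$
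So $\Delta\ge\sqrt n/(4L^{95})$ for large $n$, and the theorem follows.

It remains to prove the Claim. Steps 1–3 establish properties shared by all stable matchings. Steps 4 and 5 use them to find secure agents and linked pairs, and Step 6 combines the cases.

Call an event **negligible** if its probability is $O(n^{-K})$ for every $K$. A bound $e^{-cL}$ with a constant $c>0$ suffices. We use Chernoff bounds freely, also for sums of indicators whose conditional probabilities given the past are bounded.

Let $S$ be the number of stable matchings. Lennon and Pittel (2009) prove that $\mathbb E S^2=O((n\log n)^2)$. Suppose a property fails with uniformly negligible probability, given that a fixed matching or pair of matchings is stable. By a union bound, outside a negligible event it then holds for all stable matchings or pairs at once.

**Step 1. Costs at a stable matching.**

For a stable matching $\mu$, put $x_m=c_m(\mu_m)$, $y_w=c_w(\mu_w)$, $X=X(\mu)=\sum_m x_m$ and $Y=Y(\mu)=\sum_w y_w$. A couple $(m,w)$ is **good** if
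$$X/(nL^2)\le x_m\le\tfrac12\quad\text{and}\quad Y/(nL^2)\le y_w\le\tfrac12 .$$
We show that the following statements and their mirror images hold outside a negligible event.

- **(A1)** At every stable matching, $n/10\le XY\le4n$ and $\min(X,Y)\ge0.9\log n$. Also $x_m\le LX/n$ and $y_w\le LY/n$ for all $m,w$.
- **(A2)** At every stable matching, all but $40n/L^2$ couples are good, and at most $n^{1/4}$ agents on each side have no admirer.
- **(A3)** $X(\mu^M)\le L$, and no woman has more than $2L$ admirers at $\mu^M$.

*(A1).* Index the couples by $1,\dots,n$. The expected number of stable matchings with $(x,y)$ in a given region is the integral over that region of $n!\prod_{a\ne b}(1-x_ay_b)$. Bounding the product by $1$, the region $XY\le n/10$ contributes at most
$$n!\,n^2\,\frac{(n/10)^{n-1}}{(n-1)!^2},$$
which is exponentially small.

In the remaining region assume by symmetry that $Y\ge X$. Then $2\le Y\le n$. Substitute $z_a=x_a(Y-y_a)$ and $p_a=y_a/Y$, and note that $x_aY/2\le z_a\le x_aY$. The product is at most $e^{-\sum z_a}$. Also $\prod_a(Y-y_a)^{-1}\le4Y^{-n}$, because $(1-t)^{-1}\le4^t$ on $[0,\frac12]$. So the measure being integrated is at most
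$$4n\,\frac{dY}{Y}\;d\sigma(p)\;e^{-\sum z_a}\,dz,$$
where $\sigma$ is the uniform distribution on the simplex.

The integral over $Y$ contributes a factor of at most $4n\log n$. The $z_a$ are independent standard exponentials, and $p$ is a normalized vector of such variables. Hence, up to a negligible contribution,
$$0.99n\le\sum_a z_a\le2n,\qquad \max_a z_a\le\frac L{20},\qquad\frac{0.92\log n}n\le\max_a p_a\le\frac Ln .$$
These inequalities give $XY\le4n$, $y_a\le LY/n$ and $x_a\le L/(10Y)\le LX/n$. Since every $y_a\le1$, we have $1/Y\ge\max p_a$. Therefore $X\ge\sum z_a/Y\ge0.9\log n$.

*(A2).* Condition on stability and on $x$, with $X\ge0.9\log n$. The **columns**, which consist of $y_w$ and the pairs $(c_m(w),c_w(m))$ for $m\ne\mu_w$, are then independent across women. Given $x$ alone, column $w$ contains no mutually admiring pair with probability
$$\int_0^1\prod_{m\ne\mu_w}(1-x_my)\,dy\ \ge\int_0^{1/X}(1-Xy)\,dy=\frac1{2X}.$$
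So the conditional density of $y_w$ is at most $2Xe^{-(X-1)y}$, and
$$\Pr[w\text{ has no admirer}]\le2Xe^{1-X}.\tag{1}$$
The right side of (1) is at most $n^{-0.8}$. The probability that $y_w\notin[4/(XL^2),\frac12]$ is at most $9/L^2$, and $4/(XL^2)\ge Y/(nL^2)$ under (A1). Chernoff bounds and symmetry give (A2).

*(A3).* The map $g_{\mu^M}$ is acyclic, so some woman has no admirer at $\mu^M$. By (1), it is negligible that a stable matching has such a woman and $X>L$.

Now condition on stability and on both $x$ and $y$. The pairs $(c_m(w),c_w(m))$ with $w\ne\mu_m$ are then
$$\text{independent and uniform on }[0,1]^2\setminus\big([0,x_m]\times[0,y_w]\big).\tag{2}$$
In particular, the men admire $w$ independently, each with probability at most $x_m$. If $X\le L$, it is negligible that she has more than $2L$ admirers.

**Step 2. Pointers at a stable matching.**

We show that, outside a negligible event, the following statements hold for $f=f_\mu$ at every stable $\mu$, and their mirror images hold for $g_\mu$.

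- **(B1)** No path is longer than $L\sqrt n$. In particular, no rotation is.
- **(B2)** Every path of length $h$ contains at least $h/2$ good couples.
- **(B3)** There is a path of length $h$.
- **(B4)** For any two paths $\pi,\pi'$ of length $h$, at least $q$ couples $u$ on $\pi'$ have a marginal man and have $f'_\mu(u)$ in the basin of $\pi$.

Work under (2), with $x,y$ satisfying (A1) and the bound on good couples in (A2). The **rows**, which consist of $t_m$, $c_m'$ and the pairs $(c_m(w),c_w(m))$ for $w\ne\mu_m$, are independent across men. Give the couple $v$ containing woman $w$ the **weight** $p_v=y_w/Y\le L/n$. The couples that are not good have total weight at most $40/L$.

Let $m$ be the man in a couple $u$. The women $w$ of the other couples $v$ admire him independently, with probabilities
$$a_v=\frac{y_w(1-x_m)}{1-x_my_w}=(1+o(1))(1-x_m)Yp_v .$$
Given the set of his admirers, his costs for them are independent and uniform on $(x_m,1)$.

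Let $K$ count his admirers, and let $K_{-v}$ count those outside $v$. Then $\Pr[f(u)=v]=a_v\,\mathbb E[1/(1+K_{-v})]$, and $1+K_{-v}\le1+K\le2(1+K_{-v})$. Normalizing gives
$$p_v/3\le\Pr[f(u)=v\mid u\text{ is not a dead end}]\le3p_v\qquad(v\ne u).\tag{3}$$
Condition on the set of dead ends, which by (A2) we may take to have size at most $n^{1/4}$. The other pointers remain independent. A path of given length is determined by its first couple, so we fix that couple and take a union bound afterwards.

*(B1).* By (3), each step reaches a couple of weight below $1/(12n)$ with probability at most $1/4$. So, up to a negligible event, if the first $\lfloor L\sqrt n/2\rfloor$ steps form a path, its weight is at least $L/(50\sqrt n)$. Each further step returns to this path with probability at least $L/(200\sqrt n)$. The chance of avoiding it for another $\lfloor L\sqrt n/2\rfloor$ steps is negligible.

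*(B2).* The failure probability is at most $2^h(120/L)^{h/2-1}$. It follows from (B2) that every path of length $h$ has weight at least $h/(2nL^2)$.

*(B3), and the weight of basins.* Let $\pi$ be either empty or an already revealed path of length $h$ and weight at least $h/(2nL^2)$. Let $\xi_1,\xi_2,\dots$ be independent couples with distribution $p$, independent of $f$. Mark the couples of $\pi$ and all dead ends.

Make $T\ge\sqrt n$ draws as follows. A draw is *new* if its couple is unmarked and *old* otherwise, and the couple is then marked. After a new draw, the next draw is the pointer of that couple. At the start, and after an old draw, the next draw is the first unused $\xi_j$.

At most $2T$ couples are ever marked. By (3), each draw is old with conditional probability at most $6TL/n$. So, up to a negligible event, there are at most $12T^2L/n$ old draws.

Take $\pi$ empty and $T=\lceil\sqrt n\rceil$. There are at most $13L$ old draws, so some $h$ consecutive draws are new. They form a path, which proves (B3).

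Next take $\pi$ nonempty and $T=\lceil L^{15}\sqrt n\rceil$. Each draw lands on $\pi$ with conditional probability at least $h/(6nL^2)$. Up to a negligible event, some draw lands on $\pi$ and at most $N=\lceil13L^{31}\rceil$ of the $\xi_j$ are used. In that case one of $\xi_1,\dots,\xi_N$ lies in the basin of $\pi$. On the other hand, given any $f$ for which the basin has weight below $1/(2N)$, all of them miss it with probability at least $1/2$. Hence, outside a negligible event,
$$\text{the basin of every path of length $h$ has weight at least }L^{-32}.\tag{4}$$

*(B4).* Return to the law (2). Let $u$ be a good couple with man $m$, and suppose he has $k\ge1$ admirers. If $x_m\le t_m\le x_m+1/(4k)$, all of them are in his tail with probability at least $(1-\frac1{2k})^k\ge\frac12$. Since $x_m\ge n^{-3}$, integrating over $t_m$ shows that he is marginal with probability at least
$$\frac1{6(4kx_m+1)\log n}.$$
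Given his admirers and given that he is marginal, $f(u)$ and $f'_\mu(u)$ are independent and uniform over the couples of those admirers.

Let $v,v'$ be distinct couples other than $u$. Both of their women admire $m$ with probability at least $Y^2p_vp_{v'}/4$. Given this, Markov's inequality gives $k\le3Y$ with probability at least $1/2$, and then $4kx_m\le48L$ by (A1). So, for an absolute constant $c>0$,
$$\Pr[f(u)=v,\ m\text{ marginal},\ f'_\mu(u)=v']\ge\frac{c\,p_vp_{v'}}{L\log n}.$$
Dividing by $\Pr[f(u)=v]\le3p_v$, we obtain for large $n$
$$\Pr[m\text{ marginal},\ f'_\mu(u)=v'\mid f(u)=v]\ge p_{v'}/L^2 .$$

Condition on all of $f$, and assume (B2) and (4). The rows are still independent. At least $h/2-1$ couples of $\pi'$ are good and are not dead ends. Each has the property in (B4) with probability at least $(L^{-32}-2L/n)/L^2$. The expected number with the property exceeds $2q$. A Chernoff bound and a union bound over at most $n^2$ pairs of paths prove (B4).

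**Step 3. Nearby stable matchings.**

Let $\lambda\le\nu$ be stable. A pair $(m,w)$ is a **chord** if
$$\lambda_m\succ_m w\succ_m\nu_m\quad\text{and}\quad\nu_w\succ_w m\succ_w\lambda_w .$$
An agent who is in no chord is **clean**. A rotation is **long** if its length is at least $\sqrt n/L^6$. With probability $1-o(1)$, the following statements hold for all stable $\lambda\le\nu$.

- **(C1)** If $d(\lambda,\nu)\le3L\sqrt n$, then $X(\nu)\le2X(\lambda)$ and there are at most $L^5$ chords.
- **(C2)** A clean man $m$ with $\lambda_m\ne\nu_m$ is moved by exactly one rotation between $\lambda$ and $\nu$, and $\nu_m$ is his favorite admirer at $\lambda$.
- **(C3)** If $d(\lambda,\nu)\ge\sqrt n$, some rotation between $\lambda$ and $\nu$ is long.

*(C1).* By (A1),
$$X(\nu)-X(\lambda)\le\frac{3L^2}{\sqrt n}X(\nu),\qquad Y(\lambda)-Y(\nu)\le\frac{3L^2}{\sqrt n}Y(\lambda).$$
So $X(\nu)\le2X(\lambda)$, and the product of the two differences is at most $72L^4$.

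Condition on the stability of both matchings and on the costs within their couples. The other pairs of costs are independent, each uniform on the unit square minus two rectangles of area $o(1)$. A pair $(m,w)$ is therefore a chord with probability at most
$$2\,[c_m(\nu_m)-c_m(\lambda_m)]\,[c_w(\lambda_w)-c_w(\nu_w)].$$
These probabilities sum to at most $144L^4$, so it is negligible that there are more than $L^5$ chords.

*(C2).* Any intermediate partner of $m$ on the way from $\lambda$ to $\nu$ forms a chord with him. This proves the first assertion. The woman $\nu_m$ admires him at $\lambda$. Suppose he prefers another admirer $w$ to her. Stability of $\lambda$ gives $\lambda_m\succ_mw$, and stability of $\nu$ gives $\nu_w\succ_wm$. Then $(m,w)$ is a chord, a contradiction.

*(C3).* Eliminate the rotations between $\lambda$ and $\nu$ one at a time, stopping when the distance from $\lambda$ first reaches $\sqrt n$. By (B1), we may thus assume $d(\lambda,\nu)\le3L\sqrt n$.

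By (C2), a rotation between $\lambda$ and $\nu$ whose men are all clean is a cycle of $f_\lambda$. Any set of cycles of $f_\lambda$ can be eliminated, so there are at most $\log_2S$ such cycles. By Markov's inequality, $S\le n^2$ with probability $1-o(1)$. A man who is in $k\ge1$ chords is moved at most $k+1\le2k$ times.

Hence there are at most $3L^5$ rotations between $\lambda$ and $\nu$. Together they move at least $\sqrt n$ men, so one of them is long.

**Step 4. Two consecutive long rotations.**

Assume the conclusions of Steps 1–3. *Let $\rho<\rho'$ be long rotations with no long rotation strictly between them. We show that the conclusion of the Claim holds at every stable $\mu$ with $\rho\in D(\mu)$ and $\rho'\notin D(\mu)$.*

Define stable matchings $\lambda$, $\lambda'$ and $\nu$ by
$$D(\lambda)=\{\tau:\tau\not\ge\rho\},\qquad D(\lambda')=\{\tau:\tau\le\rho'\},\qquad D(\nu)=D(\lambda)\cup D(\lambda').$$
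By (F2), $\rho$ is the only cycle of $f_\lambda$, and the reversal of $\rho'$ is the only cycle of $g_{\lambda'}$.

The rotations between $\lambda$ and $\nu$ are the $\tau$ with $\rho\le\tau\le\rho'$. Apply (C3) to the down-sets $D(\lambda)\cup\{\rho\}$ and $D(\nu)\setminus\{\rho'\}$. It shows that the rotations strictly between $\rho$ and $\rho'$ move fewer than $\sqrt n$ men in total. By (B1), $d(\lambda,\nu)\le3L\sqrt n$. So (C1) shows that at most $L^5$ men are not clean.

Since $\rho'$ is long, it contains $2h$ consecutive clean men $m_1,\dots,m_{2h}$. Say it moves $m_b$ from $w_b$ to $w_{b+1}$. By (C2), the pairs $u_b=(m_b,w_b)$ are couples of $\lambda$, and $u_1,\dots,u_{2h}$ is a path of $f_\lambda$ disjoint from the cycle $\rho$. Put
$$\pi=(u_1,\dots,u_h),\qquad J_0=\{w_{h+1},\dots,w_{2h}\}.$$
The women of $J_0$ are consecutive in $\rho'$, so they are the women on a path of $g_{\lambda'}$ of length $h$.

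The mirror construction uses $D(\lambda)\cap D(\lambda')$ in place of $D(\nu)$. It gives a path $\tilde\pi$ of $g_{\lambda'}$ and a set $I_0$ of $h$ consecutive men of $\rho$.

By (B4), there is a set $I\subseteq I_0$ of $q$ men who are marginal at $\lambda$ and whose reshuffled pointers lie in the basin of $\pi$. Likewise there is a set $J\subseteq J_0$ of $q$ women who are marginal at $\lambda'$ and whose reshuffled pointers lie in the basin of $\tilde\pi$. By marginality, $\rho$ moves each man of $I$ from head to tail, and $\rho'$ moves each woman of $J$ from tail to head. By (F3), everyone in $I\cup J$ is unsatisfied at $\mu$.

Fix $m\in I$, and let $u$ be his couple at $\lambda$. The matching $\lambda$ is stable for $\succ^m$. Its men's pointer map at that profile is $f_\lambda$ with the pointer of $u$ redirected to $f'_\lambda(u)$. Any cycle of the new map must contain $u$, because the only cycle of the old map did. There are two cases, and which one occurs does not depend on $m$.

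*Case 1: the $f_\lambda$-trajectory of $\pi$ ends at a dead end.* Then so does the trajectory of $f'_\lambda(u)$, without meeting $u$. The new map is acyclic, so $\lambda$ is woman-optimal for $\succ^m$. Thus $m$ is satisfied at his worst stable matching of $\succ^m$, and he is secure.

*Case 2: the $f_\lambda$-trajectory of $\pi$ enters the cycle $\rho$.* Then the trajectory of $f'_\lambda(u)$ passes through $u_h,\dots,u_{2h}$, enters $\rho$, and reaches $u$. This closes a rotation of $\succ^m$, of length at most $L\sqrt n$ by (B1). The rotation moves $m$ from head to tail, since he is marginal. It moves each $w_b\in J$ from $m_b$ to $m_{b-1}$, exactly as $\rho'$ does, and hence from tail to head. So $\succ^m$ ties $m$ with every woman of $J$.

Symmetrically, either all women of $J$ are secure, or $\succ^w$ ties $w$ with every man of $I$ for each $w\in J$. Therefore $I$ or $J$ consists of secure agents, or all $q^2$ pairs in $I\times J$ are linked.

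**Step 5. Stable matchings near $\mu^M$.**

*We show that, with probability $1-o(1)$, every stable $\mu$ with no long rotation in $D(\mu)$ leaves $q$ secure women unsatisfied.*

Run deferred acceptance. Reveal only each man's list down to his final partner and each woman's relative ranking of her proposers. This determines $g_{\mu^M}$. Outside a negligible event, the revealed information has three properties.

1. Each woman has at most $2L+1$ proposers, by (A3).
2. Each man has made at most $n/2$ proposals. Indeed, $x_m\le L^2/n$ by (A1) and (A3), and fewer than half of his costs are below $1/4$.
3. The map $g_{\mu^M}$ has a path $\pi$ of length $h$ whose last couple is a dead end. This follows from (B3), because the map is acyclic.

Fix such a $\pi$. Given the revealed information, the lists are independent and uniform subject to what has been revealed.

We now search for rotations as in Gusfield (1987). Keep a current stable matching $\kappa$, initially $\mu^M$, and a path of $f_\kappa$, initially the couple of a fixed man. Extend the path by finding the pointer of its last couple. When a cycle closes, eliminate it and delete its couples from the path. If the path becomes empty, restart from the fixed man. The remaining path is still a path after an elimination: its couples are unchanged, and men only lose admirers.

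We reveal further information only when it is needed to find a pointer. A **query** reveals the next woman on a man's list, and his position among the men already revealed to her. Stop after $T=\lceil L^3\sqrt n\rceil$ queries, and let $\nu$ be the current matching at that time. Every list has at least $n/3$ unrevealed entries throughout. So the search never reaches a dead end, and each query names any given woman with conditional probability at most $3/n$. This has two consequences.

First, the probability that some woman on $\pi$ is queried is at most $3hT/n=o(1)$.

Second, with conditional probability at least $1/(3L)$, a query names a woman not queried before who prefers the querying man to all her proposers. She is still with her $\mu^M$-partner, and he is then on the path. So with probability $1-o(1)$, at least $L^2\sqrt n/4$ distinct men are on the path at some time. Each of them is either moved or still on the path at the end. By (B1), $d(\mu^M,\nu)\ge\sqrt n$.

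Suppose that no woman on $\pi$ is queried and that $d(\mu^M,\nu)\ge\sqrt n$. By (C3), $D(\nu)$ contains a long rotation $\rho'$. Define $\lambda'\le\nu$ by $D(\lambda')=\{\tau:\tau\le\rho'\}$.

Every man's list has been revealed down to his $\lambda'$-partner. So, for a woman on $\pi$, the men who weakly prefer her to their $\lambda'$-partners are exactly her original proposers. By stability, she has the same partner and the same admirers at $\lambda'$ as at $\mu^M$. Thus $\pi$ is also a path of $g_{\lambda'}$ ending at a dead end.

By (B4), $q$ women of $\rho'$ are marginal at $\lambda'$ and have reshuffled pointers in the basin of $\pi$. The reversal of $\rho'$ is the only cycle of $g_{\lambda'}$, so they are secure by the mirror image of Case 1 in Step 4. They are unsatisfied at $\mu$ because $\rho'\notin D(\mu)$.

**Step 6. Proof of the Claim.**

Assume the conclusions of Steps 1–5 and their mirror images, and let $\mu$ be stable. By symmetry we may suppose $X(\mu)\le Y(\mu)$, so that $X(\mu)\le2\sqrt n$. If $D(\mu)$ contains no long rotation, Step 5 applies.

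Otherwise let $\rho$ be maximal among the long rotations in $D(\mu)$, and define $\lambda$ by $D(\lambda)=\{\tau:\tau\not\ge\rho\}$. By (B2), the cycle $\rho$ of $f_\lambda$ contains a good couple. Its man $m$ prefers $\lambda$ to $\mu$, so
$$\frac{X(\lambda)}{nL^2}\le c_m(\lambda_m)<c_m(\mu_m)\le\frac{LX(\mu)}n .$$
Hence $X(\lambda)\le2L^3\sqrt n$. On the other hand, $X(\mu^W)\ge n/(10L)$ by (A1) and the mirror image of (A3). So (C1) implies $d(\lambda,\mu^W)>3L\sqrt n$.

After $\rho$ is eliminated from $\lambda$, the distance to $\mu^W$ still exceeds $\sqrt n$. By (C3), some long rotation lies strictly above $\rho$. Let $\rho'$ be a minimal one. The maximality of $\rho$ gives $\rho'\notin D(\mu)$, so Step 4 applies. This proves the Claim and the theorem. ∎

**Remark 1.** The proof uses only the random reshuffles of Section 2.2. For every deterministic stable mechanism, such a reshuffle by a uniformly chosen agent improves that agent's partner with probability at least $n^{-1/2-o(1)}$. The reshuffle can also hurt, so this is a statement about profitable deviations at realized profiles. It does not rule out Bayesian incentive compatibility.

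### 3.2 Sharpness of the Exponent

The following companion estimate shows that the exponent in Theorem 1 cannot be raised. We have not optimized the logarithmic factors in either bound.

**Proposition 2.** *In the setting of Theorem 1, $G(\varphi^M)$ and $B(\varphi^M)$ are $O(\sqrt n(\log n)^6)$.*

*Proof.* The mechanism $\varphi^M$ is strategy-proof for the men (Dubins and Freedman, 1981; Roth, 1982). It is therefore boost-invariant for them, since the proof of Proposition 1 in Chen et al. (2024) applies to each agent separately.

Call a woman **fragile** if, at $\mu=\mu^M$, the $g_\mu$-trajectory starting from the couple of one of her admirers passes through her own couple. A boost misrepresentation keeps $\mu$ stable and changes $g_\mu$ only at her couple. If she is not fragile, it creates no cycle, and $\mu$ stays man-optimal. So $B(\varphi^M)$ is at most the expected number of fragile women.

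Work under (2) with $X\le L$. Condition also on $g_\mu$, assumed acyclic and with no path longer than $L\sqrt n$. The columns remain independent.

Fix a woman $w$ with favorite admirer $m_0$, and let $m\notin\{m_0,\mu_w\}$. Under (2), let $b_0$ and $b\le x_m$ be the probabilities that $m_0$ and $m$ admire her, and let $K$ count her other admirers. The probability that $m$ admires her and $m_0$ is her favorite is $b_0b\,\mathbb E[1/(2+K)]$. The probability that $m_0$ is her favorite is at least $b_0\,\mathbb E[1/(2+K)]$. So, given $g_\mu$, the man $m$ admires her with probability at most $x_m$.

By acyclicity, her favorite admirer cannot make her fragile. Each trajectory contains at most $L\sqrt n$ couples. The conditional expected number of fragile women is therefore at most $XL\sqrt n\le L^2\sqrt n$. By (A3), (B1) and a Chernoff bound, there are at most $2L^2\sqrt n$ fragile women outside a negligible event. This bounds $B(\varphi^M)$.

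To bound $G(\varphi^M)$, we reduce a manipulation to a single exchange in a list, in the spirit of Teo, Sethuraman and Tan (2001) and Vaish and Garg (2017). Suppose $w$ can gain at $\succ$. Let $P_w$ be an optimal report, with outcome $\mu'$.

She truly prefers $\mu'_w$ to each of her admirers at $\mu'$. Otherwise she could move a better admirer to the top of $P_w$. Deferred acceptance would then run unchanged until he proposed, and she would keep him. Hence $\mu'$ is stable for $\succ$, but it is not man-optimal.

So $g_{\mu'}$ has a cycle under $\succ$ and none under $(P_w,\succ_{-w})$. The two maps differ only in her pointer. It follows that the trajectory of her true favorite admirer passes through her couple.

Exchange this man, in $\succ_w$, with her favorite admirer under $P_w$. At the resulting profile $\mu'$ is stable and $g_{\mu'}$ is acyclic, so $\mu'$ is man-optimal and $w$ is fragile. The profile $\succ$ is recovered by exchanging her favorite admirer with one of her other admirers. Since profiles are equally likely,
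$$G(\varphi^M)\le\mathbb E\sum_{w\text{ fragile}}\#\{\text{admirers of }w\text{ at }\mu^M\}\le4L^3\sqrt n+o(1),$$
where the last step uses (A3). ∎

**Corollary.** *In the setting of Theorem 1, the minimum of $G$ over all stable mechanisms is $n^{1/2+o(1)}$. So are the minima of $G$ and $B$ over deterministic stable mechanisms.*

## 4 Conclusion

In the balanced uniform market, a stable mechanism must leave order $n$ agents able to manipulate when lists may be truncated. With complete lists, the least possible expected number is $n^{1/2+o(1)}$. The fraction of agents with a reason to lie can therefore vanish, but their expected number grows under every stable mechanism. Weakening strategy-proofness to boost-invariance does not change the exponent, and lotteries do not lower the exponent of the total gain.

Two questions remain. First, Theorem 1 bounds an expectation. We do not know whether every stable mechanism is manipulable at a $1-o(1)$ fraction of profiles. Second, the four-profile inequality in Proposition 1 is deterministic, while our count of linked pairs relies on balance and uniform preferences. Counting such pairs in unbalanced or correlated markets would give lower bounds for those markets too.

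## References

Ashlagi, I., Kanoria, Y. and Leshno, J. (2017). Unbalanced random matching markets: The stark effect of competition. *Journal of Political Economy*, 125.

Chen, Q., Li, Y., Yin, X., Zhang, L. and Zhou, S. (2024). The Machiavellian frontier of stable mechanisms. arXiv preprint.

Dubins, L. and Freedman, D. (1981). Machiavelli and the Gale–Shapley algorithm. *American Mathematical Monthly*, 88.

Friedgut, E., Kalai, G., Keller, N. and Nisan, N. (2011). A quantitative version of the Gibbard–Satterthwaite theorem for three alternatives. *SIAM Journal on Computing*, 40.

Gale, D. and Shapley, L. (1962). College admissions and the stability of marriage. *American Mathematical Monthly*, 69.

Gusfield, D. (1987). Three fast algorithms for four problems in stable marriage. *SIAM Journal on Computing*, 16.

Gusfield, D. and Irving, R. (1989). *The Stable Marriage Problem: Structure and Algorithms*. MIT Press.

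Hosseini, H., Umar, F. and Vaish, R. (2021). Accomplice manipulation of the deferred acceptance algorithm. *Proceedings of IJCAI*. arXiv:2012.04518.

Immorlica, N. and Mahdian, M. (2005). Marriage, honesty, and stability. *Proceedings of SODA*.

Irving, R. and Leather, P. (1986). The complexity of counting stable marriages. *SIAM Journal on Computing*, 15.

Isaksson, M., Kindler, G. and Mossel, E. (2012). The geometry of manipulation: A quantitative proof of the Gibbard–Satterthwaite theorem. *Combinatorica*, 32.

Knuth, D. (1976). *Mariages stables*. Presses de l'Université de Montréal.

Knuth, D., Motwani, R. and Pittel, B. (1990). Stable husbands. *Random Structures and Algorithms*, 1.

Kojima, F. and Pathak, P. (2009). Incentives and stability in large two-sided matching markets. *American Economic Review*, 99.

Kupfer, R. (2026). One strategic woman: Sharp ranks and a persistent core. arXiv:2611.06175.

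Lennon, C. and Pittel, B. (2009). On the likely number of solutions for the stable marriage problem. *Combinatorics, Probability and Computing*, 18.

Pittel, B. (1989). The average number of stable matchings. *SIAM Journal on Discrete Mathematics*, 2.

Pittel, B. (1992). On likely solutions of a stable marriage problem. *Annals of Applied Probability*, 2.

Roth, A. (1982). The economics of matching: Stability and incentives. *Mathematics of Operations Research*, 7.

Roth, A. and Sotomayor, M. (1990). *Two-Sided Matching*. Cambridge University Press.

Sirguiado, C. and Torres-Martínez, J. P. (2024). Strategic behavior in one-to-one matching markets without outside options. *Games and Economic Behavior*.

Teo, C.-P., Sethuraman, J. and Tan, W.-P. (2001). Gale–Shapley stable marriage problem revisited: Strategic issues and applications. *Management Science*, 47.

Vaish, R. and Garg, D. (2017). Manipulating Gale–Shapley algorithm: Preserving stability and remaining inconspicuous. *Proceedings of IJCAI*.
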